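# The Price of Pooling in Dynamic Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothly varying low-rank matrix can be recovered at a nearly optimal rate by averaging nearby observations with a kernel and shrinking the singular values of the average. We ask what fraction of the data this wastes, and answer at the onset of recovery, where sample sizes can be compared exactly. For a rank-one matrix that drifts steadily over a long period, the efficiency of pooling is at most $4/(3\sqrt3)\approx0.77$, whatever the kernel and penalty. The constant comes from the sharp Young inequality and is attained. There is no positive lower bound. The smallest possible loss has order $r^{-2}$ at rank $r$, and order $p^{-2}$ when $p$ kernels are combined at rank one. A spectral estimator with a matrix-valued kernel loses nothing.

## 1 Introduction

Low-rank matrices that drift over time arise in recommendation, network analysis and video processing. Chen, Yang and Yao (2023) describe them by the dynamic trace regression

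$$Y_{ji}=\langle X_{ji},M(j/T)\rangle+\xi_{ji},\qquad j=1,\dots,T,\quad i=1,\dots,n,\tag{1}$$

where $M(t)\in\mathbb R^{m_1\times m_2}$ is smooth and has rank at most $r$. Their estimator pools the observations near time $t$ with a kernel and applies the nuclear norm method of Koltchinskii et al. (2011). In matrix completion its error decays as $(nT)^{-2/5}$. Up to a logarithm, this matches the lower bound of Zhou (2019) for the analogous Hermitian model.

Pooling relies on a local average of low-rank matrices being nearly of low rank. However, a window long enough to reveal a weak signal is also long enough for the singular vectors to turn. The signal in the average is then spread over several singular values, and each competes with the noise alone. Rates do not register this effect. We therefore ask: *compared with the best possible procedure, what fraction of the sample does pooling waste?* In high dimension each procedure has a critical sample size, as in Baik et al. (2005), and we take the ratio of these sizes as the efficiency.

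The closest results concern a fixed number of fully observed Gaussian matrices with related signals. Reeves (2020) found their information limits, and Rossetti and Reeves (2023) identified the linear operator that governs weak recovery by message passing. Yang et al. (2026) and Du et al. (2026) obtained sharp thresholds for spectral methods. For networks, Ghasemian et al. (2016) derived a dynamic detectability threshold by the cavity method. Particular ways of aggregating layers or tables are studied by Taylor et al. (2016), Cohen-Addad et al. (2024) and Baharav et al. (2025). We know of no efficiency bound that holds over all kernels and a nonparametric family of dynamics.

We make three contributions. First, we find the exact threshold of pooling in model (1). For steady rank-one motions we prove the sharp efficiency bound $4/(3\sqrt3)$, so pooling needs at least 29.9% more data than necessary. Second, we determine the order of the smallest possible loss at higher rank and with several kernels. Third, we drop steadiness and consider all rank-one curves whose singular vectors have bounded speed. There we locate the minimax threshold to within 0.5% and show that pooling exceeds it by at least 29%. All of these results concern the onset of recovery under independent Gaussian noise. We make no claim about constants at high signal-to-noise ratio.

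Section 2 describes the estimators, Section 3 states the results, and Section 4 computes examples. The proofs follow the references.

## 2 Methodology and Algorithm

Let $N=nT$, $m=\sqrt{m_1m_2}$ and $\gamma_a=m_a/m$ for $a=1,2$. The noises are $N(0,\sigma^2)$ with $\sigma$ known, and all designs and noises are independent. We treat two designs.

**Example 1** (Dynamic matrix completion). Each $X_{ji}$ is uniform on the matrices $e_ae_b^\top$. Put $\mu=m^{-2}$.

**Example 2** (Dynamic compressed sensing). Each $X_{ji}$ has independent $N(0,1)$ entries. Put $\mu=1$.

For a kernel $A:[0,1]\to\mathbb R^{k\times k}$, define the normalized signal and the pooled data by

$$G(t)=\Big(\frac{N\mu}{\sigma^2m}\Big)^{1/2}M(t),\qquad B_A=\frac1{\sigma\sqrt{Nm\mu}}\sum_{j,i}Y_{ji}\,A_j\otimes X_{ji}.$$

A subscript $j$ on a function means evaluation at $j/T$. Thus $\mathbb EB_A=T^{-1}\sum_jA_j\otimes G_j$.

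We begin with scalar kernels $w$. In both examples $\mathbb E\langle X,M\rangle^2=\mu\langle M,M\rangle$. Hence the unconstrained estimator in equation (6) of Chen, Yang and Yao soft-thresholds the singular values of a multiple of $B_w$. More generally, let $\hat u_l,\hat v_l$ be the singular vectors of $B_w$, in order of decreasing singular value. A *pooled shrinkage estimator* is

$$\widehat M(t)=\sum_l\eta_l\,\hat u_l\hat v_l^\top,\qquad\eta_1\ge\eta_2\ge\dots\ge0,\tag{2}$$

where the $\eta_l$ may be chosen in any way, even by an oracle. The weights are deterministic, may depend on $t$ and $m$, and satisfy $T^{-1}\sum_jw_j^2=1$ and $\max_jw_j^2\ll N/(m\log^4m)$. For a bounded kernel with bandwidth $h$, the last condition reads $nTh\gg m\log^4m$.

A *$p$-kernel estimator* lets $\widehat M(t)$ be an arbitrary function of $B_{w_1},\dots,B_{w_p}$, where the continuous kernels $w_l$ may depend on $t$. A local polynomial fit of degree $p-1$, with the same loss and any penalty, is of this form.

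Our competitor uses matrix-valued kernels. It subtracts the correction familiar from linearized message passing (Pak et al. 2023; Bandeira et al. 2024).

**Algorithm 1** (Matrix-kernel recovery). The input is the data and a finite dictionary of continuous kernels $A$.

1. For each $A$, form
$$\Gamma_A=\begin{pmatrix}-\gamma_2\int AA^\top dt\otimes I&B_A\\B_A^\top&-\gamma_1\int A^\top A\,dt\otimes I\end{pmatrix}.$$
2. Select the $A$ that maximizes $\lambda_{\max}(\Gamma_A)$. Reshape the two blocks of a top unit eigenvector as $x_1\in\mathbb R^{k\times m_1}$ and $x_2\in\mathbb R^{k\times m_2}$.
3. Return the direction $\widehat M(t)=x_1^\top A(t)x_2$.

When $k>1$, the fitted singular vectors can turn inside the window.

## 3 Theoretical Guarantees

The nuclear, Frobenius and operator norms are written $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Norms of scalar functions are written $\|\cdot\|_{L^q}$.

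### 3.1 General thresholds

**Assumption 1.** As $m\to\infty$, $\gamma_1$ is fixed, $T\to\infty$ and $N\gg m\log^4m$. In Example 1, the entries of each $M_j$ are at most $\sigma/\log m$ in absolute value.

**Assumption 2.** The rank of $G(t)$ is at most $r$. In orthonormal bases that may depend on $m$ but not on $t$, and after padding with zeros, $\sup_t\|G(t)-F(t)\|_2\to0$ for a continuous curve $F$ of operators on $\ell^2$.

We call $F$ the *shape*. Every bounded equicontinuous sequence of curves of rank at most $r$ has a shape along a subsequence. To see this, choose bases that put the value at the $l$th rational time in the leading $rl\times rl$ corner, and use a diagonal argument. The entry bound in Assumption 1 is a mild incoherence condition, and $n=1$ is allowed.

An estimator *recovers* the signal if, for some $\delta>0$ and with probability tending to one,

$$\int_0^1\langle\widehat M(t),G(t)\rangle dt>\delta\Big(\int_0^1\|\widehat M(t)\|_2^2dt\Big)^{1/2}.$$

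It *fails* if $\langle\widehat M(t),G(t)\rangle=o_P(\|\widehat M(t)\|_2)$ for every $t$. A failing estimator is asymptotically no better than the zero matrix.

With $F_w=\int wF\,dt$, define

$$\kappa(F)=\sup\int\|R_1^{1/2}F(t)R_2^{1/2}\|_2^2\,dt,\qquad\kappa_p(F)=\sup\sum_{l=1}^p\|R_1^{1/2}F_{w_l}R_2^{1/2}\|_2^2.\tag{3}$$

The suprema run over positive semidefinite $R_1,R_2$ of unit Frobenius norm and over orthonormal $w_1,\dots,w_p$ in $L^2$. Bessel's inequality gives $\kappa_p\le\kappa$. Also,

$$\kappa_1(F)=\sup_{\|w\|_{L^2}=1}\|F_w\|_\infty^2=\sup_{\|x\|=\|y\|=1}\int\{x^\top F(t)y\}^2dt.$$

A *random rotation* replaces $M(t)$ by $O_1M(t)O_2^\top$, where $O_1,O_2$ are independent Haar orthogonal matrices. It does not change the shape.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold in both examples.*

*(i) If $\kappa(F)>1$, Algorithm 1 with a suitable dictionary recovers the signal. One dictionary serves any bounded equicontinuous family of shapes of rank at most $r$ with $\inf\kappa>1$.*

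*(ii) If $\kappa(F)<1$, every estimator fails after a random rotation, even if $F$ is known.*

Theorem 1 carries the multi-view threshold over to sampled entries and continuous time, and serves as our benchmark. The dictionary may be large, but it does not depend on $m$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $\kappa_1(F)<1$, every pooled shrinkage estimator fails in both examples.*

*(ii) If $\kappa_p(F)<1$, every $p$-kernel estimator fails in Example 2 after a random rotation.*

*(iii) If $\kappa_p(F)>1$, some $p$-kernel estimator recovers the signal in both examples. For $p=1$ it uses only the leading singular pair of $B_w$.*

Multiplying $N$ by a constant multiplies $\kappa$ and $\kappa_p$ by the same constant. The ratio of critical sample sizes is therefore the *efficiency*

$$e_p(F)=\kappa_p(F)/\kappa(F).$$

### 3.2 Rank-one case

A *steady motion* is a curve $F(t)=U_tF_0V_t^\top$, $t\in\mathbb R$, where $U_t$ and $V_t$ are strongly continuous groups of orthogonal operators. For such a curve we take the integrals in (3) over $\mathbb R$ and assume $0<\kappa<\infty$.

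Observing the motion for a period $L$ corresponds to a shape proportional to $F(Lt)$, $0\le t\le1$. The efficiency of this shape tends to $e_p(F)$ as $L\to\infty$. Indeed, steadiness lets us center the period at zero, and the truncations of $R_1^{1/2}FR_2^{1/2}$ converge in $L^2$.

At rank one, write $F(t)=u(t)v(t)^\top$ with unit vectors. The motion is described by the correlation functions

$$c_1(t-s)=\langle u(t),u(s)\rangle,\qquad c_2(t-s)=\langle v(t),v(s)\rangle.$$

Any continuous real positive definite functions with $c_a(0)=1$ can occur. Put $\nu(c)=\sup\{\langle g,c*g\rangle:\|g\|_{L^{4/3}}=1\}$.

**Theorem 3.** *For a steady rank-one motion with $c_1,c_2\in L^2(\mathbb R)$,*

$$\kappa=\|c_1\|_{L^2}\|c_2\|_{L^2},\qquad\kappa_1\le\nu(c_1)\nu(c_2),$$

*with equality when $c_1=c_2$. Consequently,*

$$e_1(F)\le\frac4{3\sqrt3}=0.7698\ldots\tag{4}$$

*The bound is attained when $c_1(t)=c_2(t)=e^{-t^2/2}$. The infimum of $e_1$ is zero, even among smooth motions with $c_1=c_2$.*

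Thus no choice of kernel or shrinkage removes the loss. By Theorem 2(ii), in compressed sensing no other use of the pooled matrix removes it either. The bound (4) also holds for sums of such motions in mutually orthogonal row and column spaces. In that case $F_w$ is block diagonal, and $\kappa$ is at least its value on each block.

### 3.3 Higher rank and several kernels

At higher rank, a fixed direction can stay close to the moving signal space for a long time, which helps pooling. Several kernels also help, because together they describe some of the movement. Neither closes the gap.

**Theorem 4.** *There are universal constants $C_1,C_2>0$ such that the following hold for all $r,p\ge1$.*

*(i) Over all steady motions of rank at most $r$,*
$$C_1r^{-2}\le\inf_F\{1-e_1(F)\}\le C_2r^{-2}.$$

*(ii) Over the rank-one motions of Theorem 3,*
$$C_1p^{-2}\le\inf_F\{1-e_p(F)\}\le C_2p^{-2}.$$

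In particular, in Example 2 no local polynomial fit of fixed degree is fully efficient for any motion in Theorem 3.

### 3.4 Curves of bounded speed

Suppose now that $M(t)$ has one singular value $\theta$, and that its singular vectors move arbitrarily at speed at most $L$. Put $\rho=N\mu\theta^2/(\sigma^2mL)$. The possible shapes form the class

$$\mathcal F(\rho,L)=\big\{\sqrt{\rho L}\,u(Lt)v(Lt)^\top:\ u,v\text{ are 1-Lipschitz curves of unit vectors on }[0,L]\big\}.$$

**Theorem 5.** *Under Assumptions 1 and 2, the following hold in both examples.*

*(i) If $\rho\ge0.596$ and $L$ is large enough, Algorithm 1 with one dictionary recovers every signal with shape in $\mathcal F(\rho,L)$.*

*(ii) If $\rho\le0.593$, the class contains a shape for which every estimator fails after a random rotation.*

*(iii) If $\rho\le0.770$, the class contains an infinitely differentiable shape for which every pooled shrinkage estimator fails.*

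## 4 Worked Examples

In the first three examples, $c_1=c_2=c$.

*Gaussian correlation.* For $c(t)=e^{-t^2/2}$ we have $\kappa=\sqrt\pi$. The function $g(t)=e^{-t^2}$ has $\langle g,c*g\rangle=\pi/\sqrt2$ and $\|g\|_{L^{4/3}}^2=(3\pi/4)^{3/4}$. Hence $\kappa_1\ge4\sqrt\pi/(3\sqrt3)$, which is equality in (4). An optimal kernel is proportional to $(c*g)^2$, that is, to $e^{-2t^2/3}$.

*Exponential correlation.* For $c(t)=e^{-|t|}$ we have $\kappa=1$. The functions $f=\langle x,u(\cdot)\rangle$ with $\|x\|\le1$ are exactly those with $\int(f^2+f'^2)\le2$. The inequality $\int f^4\le3^{-1/2}\|f\|_{L^2}^3\|f'\|_{L^2}$ of Sz.-Nagy (1941) is an equality for $f\propto\operatorname{sech}$. It gives $e_1=3/4$, attained by a kernel proportional to $\operatorname{sech}^2t$.

*Long memory.* Let $c(t)=(1+t^2)^{-\beta/2}$, a scale mixture of Gaussians. As $\beta\downarrow1/2$ we have $\kappa\to\infty$. Since $c(t)\le|t|^{-1/2}$, the Hardy–Littlewood–Sobolev inequality keeps $\nu(c)$ bounded. Hence $e_1\to0$.

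*Unequal speeds.* Let $c_2(t)=e^{-t^2/2}$ and $c_1(t)=c_2(t/\varepsilon)$, as when users change faster than products. Then $\kappa=\sqrt{\pi\varepsilon}$, while $\kappa_1\le\sup_x\int\langle x,u\rangle^2\le\|c_1\|_{L^1}$. Hence $e_1\le\sqrt{2\varepsilon}$.

*A short period.* Let $u=v$ rotate uniformly in a plane during $[0,1]$. Then $\kappa$ is the top eigenvalue of the kernel $\langle u(t),u(s)\rangle^2$. The simulations of Chen, Yang and Yao use a quarter turn, for which $\kappa=3/8+(1/64+\pi^{-2})^{1/2}$ and $\kappa_1=3/8+1/\pi$. The loss there is only 3.3%. For a half turn, $\kappa=1/2$ and $\kappa_1=3/8$, so the loss is already 25%.

## 5 Proofs of Theorems 1 and 2

Write $\mathcal T(R)=\int FRF^\top dt$. Part (a) of the first lemma is standard for the operator Hilbert space (Pisier 1996).

**Lemma 1.** *(a) $\kappa(F)$ is the norm of $\mathcal T$ on all Hilbert–Schmidt matrices, that is, $\kappa(F)=\|\int F\otimes F\,dt\|_\infty$.*

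*(b) If each $F(t)$ has rank at most $r$, then $\int\langle B,F(t)\rangle^2dt\le r\kappa\|B\|_2^2$ for all $B$. By duality, $\|F_w\|_2^2\le r\kappa\|w\|_{L^2}^2$.*

*Proof.* For a singular value decomposition $B=\sum b_ix_iy_i^\top$, put $B'=\sum b_ix_ix_i^\top$ and $B''=\sum b_iy_iy_i^\top$. Expanding two matrices in this way and applying Cauchy–Schwarz gives
$$\langle B,\mathcal T(C)\rangle^2\le\langle B',\mathcal T(C')\rangle\langle B'',\mathcal T(C'')\rangle,$$
which proves (a). For (b), square and integrate
$$|\langle B,F\rangle|\le\|B'^{1/2}FB''^{1/2}\|_1\le\sqrt r\,\|B'^{1/2}FB''^{1/2}\|_2.\qquad\square$$

We use Corollary 2.3 of Bandeira et al. (2024), together with Lehner's (1999) formula as stated in their (1.6). Let $\mathbb W$ be a centered symmetric $d\times d$ Gaussian matrix, and let $\mathbb H$ be deterministic and symmetric. Put $\Sigma(Z)=\mathbb E\,\mathbb WZ\mathbb W$ and $\varsigma^2=\sup_{\|Z\|_2=1}\mathbb E\langle\mathbb W,Z\rangle^2$. Then, with probability at least $1-e^{-s^2}$,

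$$\Big|\lambda_{\max}(\mathbb H+\mathbb W)-\inf_{Z\succ0}\lambda_{\max}\{\mathbb H+Z^{-1}+\Sigma(Z)\}\Big|\le C\varsigma^{1/2}\|\Sigma(I)\|_\infty^{1/4}\log^{3/4}d+C\varsigma s.\tag{5}$$

The map $\Sigma$ is positive and self-adjoint. Since $x^\top\Sigma(yy^\top)x=\mathbb E(x^\top\mathbb Wy)^2$, every symmetric $Z$ satisfies

$$\|\Sigma(Z)\|_\infty\le\varsigma^2\|Z\|_1.\tag{6}$$

The *dilation* of a matrix $H$ is the symmetric matrix with off-diagonal blocks $H,H^\top$ and zero diagonal blocks. For a pair $R=(R_1,R_2)$ of symmetric $k\times k$ matrices, write

$$[R]=\operatorname{diag}(R_1\otimes I,R_2\otimes I),\qquad\mathcal SR=\Big(\frac{\gamma_2}T\sum_jA_jR_2A_j^\top,\ \frac{\gamma_1}T\sum_jA_j^\top R_1A_j\Big).$$

**Lemma 2.** *Fix $k$. Suppose that $T^{-1}\sum_j\|A_j\|_2^2=O(1)$ and $\alpha:=\max_j\|A_j\|_2^2\ll N/(m\log^4m)$. Let $W$ be $B_A$ with $\xi_{ji}$ in place of $Y_{ji}$, and let $\mathbb W$ be its dilation. Then*
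$$\|B_A-\mathbb EB_A-W\|_\infty=o_P(1).$$
*Given the designs in Example 1, or the noises in Example 2, $\mathbb W$ is Gaussian. Its conditional parameters satisfy $\varsigma^2=o_P(\log^{-3}m)$ and $\|\Sigma([R])-[\mathcal SR]\|_\infty=o_P(1)$ for each fixed $R$. In particular, the left side of (5) is $o_P(1)$.*

*Proof.* In Example 1, $B_A-\mathbb EB_A-W$ is a sum of independent centered matrices of norm at most $2\sqrt{\alpha m/N}/\log m$. Its matrix variance is $O(\log^{-2}m)$. The matrix Bernstein inequality gives the first claim.

The upper block of $\Sigma([R])$ is block diagonal. Its $a$th block is $(m/N)\sum A_jR_2A_j^\top$, summed over the observations in row $a$, and has mean $(\mathcal SR)_1$. By Bernstein's inequality, the largest deviation from this mean is $O_P(\sqrt{\alpha m\log m/N})$. The lower block is treated in the same way.

Finally, $\varsigma^2$ is at most $2m/N$ times the largest sum of $\|A_j\|_2^2$ over the observations of one entry. By Bernstein's inequality again, this sum is $O_P(N/m^2+\alpha\log m)$.

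In Example 2, $\Sigma([R])$ equals $[\mathcal SR]$ with the $j$th term weighted by $(n\sigma^2)^{-1}\sum_i\xi_{ji}^2$. Chebyshev's inequality gives the convergence, and $\varsigma^2=O_P(1/m)$. Write $X_{ji}=g_{ji}G_j/\|G_j\|_2+X_{ji}^\perp$, omitting times with $G_j=0$. Then

$$B_A-\mathbb EB_A-W=\frac1N\sum(g_{ji}^2-1)A_j\otimes G_j+\frac1N\sum\|G_j\|_2\,g_{ji}A_j\otimes X_{ji}^\perp.$$

The first sum has Frobenius norm $O_P(N^{-1/2})$. Given the $g_{ji}$, each of the $k^2$ blocks of the second sum is Gaussian with covariance at most $O_P(1/N)I$. Its operator norm is therefore $O_P(\sqrt{m/N})$. $\square$

**Lemma 3.** *Algorithm 1 recovers the signal if its dictionary contains a kernel with $\kappa(A)<1<\|\int A\otimes F\,dt\|_\infty$.*

*Proof.* Let $\mathbb G$ be the dilation of $\mathbb EB_A$. Its nuclear norm is bounded. By Lemma 2, every kernel in the dictionary satisfies

$$\Gamma_A=\mathbb G+\mathbb W-\Sigma(I)+o_P(1)\tag{7}$$

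in operator norm.

Consider the kernel in the statement. For some $\theta>1$ and all large $m$, there is a unit vector $y$ with $y^\top\mathbb Gy\ge\theta$. Since $\gamma_1\gamma_2=1$, the limit $\mathcal S_\infty$ of $\mathcal S$ has spectral radius $\kappa(A)<1$. Put $R=\sum_{l\ge0}\mathcal S_\infty^l(I,I)$ and $b=\|[R]\|_\infty$. Then $[R]\succeq I$ and, with probability tending to one,
$$\Sigma([R])\preceq[R]-\tfrac12I\preceq\big(1-\tfrac1{2b}\big)[R].$$
Hence $\sum_{l\ge0}\Sigma^l(I)\preceq2b^2I$, and $Q=\sum_{l\ge0}\Sigma^l(yy^\top)$ has trace at most $2b^2$.

Let $Q_1=\Sigma(Q)=Q-yy^\top$. By (6), $\langle Q_1,\mathbb G\rangle=o_P(1)$. Uniformly over $Z\succ0$,

$$\langle Q,\mathbb G-\Sigma(I)+Z^{-1}+\Sigma(Z)\rangle\ge\theta+\langle Q_1,Z^{-1}+Z-I\rangle-o_P(1)\ge\theta-1+\operatorname{Tr}Q-o_P(1).$$

Dividing by $\operatorname{Tr}Q$ and applying (5) gives $\lambda_{\max}(\Gamma_A)\ge1+\delta-o_P(1)$, where $\delta=(\theta-1)/(2b^2)$.

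The selected kernel satisfies the same lower bound. On the other hand, taking $Z=I$ in (5) gives $\mathbb W-\Sigma(I)\preceq\{1+o_P(1)\}I$ for every kernel in the dictionary. Evaluating (7) at the selected eigenvector therefore gives
$$\frac2T\sum_j\langle x_1^\top A_jx_2,G_j\rangle\ge\delta-o_P(1).$$
Since $\|x_1^\top A(t)x_2\|_2\le\|A(t)\|_\infty$, the lemma follows. $\square$

**Proof of Theorems 1(i) and 2(iii).** Let $F^{(k)}$ be the leading $k\times k$ corner of $F$, with $k$ so large that $\kappa'=\kappa(F^{(k)})>1$. By Lemma 1(a), the kernel $A=\kappa'^{-3/4}F^{(k)}$ has $\kappa(A)=\kappa'^{-1/2}$ and $\|\int A\otimes F\|_\infty\ge\kappa'^{1/4}$. So Lemma 3 applies.

The condition in Lemma 3 is open in $F$ and does not depend on the bases. In the bases described after Assumption 2, a bounded equicontinuous family has compact closure. A finite subcover gives the dictionary.

If $\kappa_p>1$, choose continuous orthonormal $w_l$ such that $F'=\sum_lw_lF_{w_l}$ has $\kappa(F')>1$, and construct $A$ from $F'$. Then $\int A\otimes F=\int A\otimes F'$, and $\Gamma_A$ is a function of the $B_{w_l}$. For $p=1$, take $A=aw$ with $\|F_w\|_\infty^{-1}<a<1$. The top eigenvector of $\Gamma_A$ is then built from the leading singular pair of $B_w$. $\square$

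The lower bounds use the second moment method, as in Perry et al. (2018). For a random rotation $O=(O_1,O_2)$, write $H^O=O_1HO_2^\top$.

**Lemma 4.** *Let the data have likelihood ratio $\ell_O$ with respect to a law $\mathbb P_0$. Suppose that, uniformly over $O,O'$ in a set $\Omega$ of probability tending to one,*

$$\mathbb E_0\,\ell_O\ell_{O'}\le\exp\Big\{m\int\langle H^O(t),H^{O'}(t)\rangle dt+o(m)\Big\},\tag{8}$$

*where the curves $H$ converge in $L^2$ to a limit $F'$ with $\kappa(F')<1$. Then $\langle\widehat M,G^O(t)\rangle=o_P(\|\widehat M\|_2)$ for every estimator and every $t$.*

*Proof.* Let $O,O'$ be independent, and fix $s>1$ with $s\kappa(F')<1$. We first show that

$$\mathbb E\exp\Big\{sm\int\langle H^O,H^{O'}\rangle dt\Big\}\le e^{o(m)}.\tag{9}$$

By invariance, take $O'$ to be the identity. Replacing $H$ by the $k\times k$ corner of $F'$ changes the exponent by at most $m\{\varepsilon_k+o(1)\}$, where $\varepsilon_k\to0$. The integral is then a bilinear form in the corners of $O_1$ and $O_2$. By Lemma 1(a), its norm is at most $\kappa(F')$.

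Realize the first $k$ columns of $O_a$ as the polar factor of a standard Gaussian $m_a\times k$ matrix $Z_a$. Then $\mathbb E(Z_a\mid O_a)$ is $\{1+o(1)\}\sqrt{m_a}$ times these columns. By Jensen's inequality and a Gaussian integral, the truncated expectation is at most $\{1-s^2\kappa(F')^2-o(1)\}^{-k^2/2}$. Letting $m\to\infty$ and then $k\to\infty$ proves (9).

Normalize $\|\widehat M\|_2\le1$ and fix $\varepsilon>0$. Put
$$\mathcal C=\{O\in\Omega:\langle\widehat M,G^O(t)\rangle\ge\varepsilon\},\qquad J=\int_{\mathcal C}\ell_O\,dO,\qquad q=\langle G^O(t),G^{O'}(t)\rangle.$$
Then

$$\varepsilon^2J^2\le\Big\|\int_{\mathcal C}\ell_OG^O(t)\,dO\Big\|_2^2\le\frac{\varepsilon^2}2J^2+\|G(t)\|_2^2\iint_{\Omega^2}\ell_O\ell_{O'}\mathbf 1\{q>\varepsilon^2/2\}\,dO\,dO'.$$

Concentration on the sphere gives $\mathbb P(q>\varepsilon^2/2)\le e^{-\delta m}$ for some $\delta>0$ and large $m$. By (8), (9) and Hölder's inequality, $\mathbb E_0J^2\to0$. Hence $\mathbb P(O\in\mathcal C)=\mathbb E_0J\to0$. The same argument applies to $-\widehat M$. $\square$

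**Proof of Theorem 1(ii).** Let $\mathbb P_0$ correspond to $M=0$. Put $z_{ji}=\langle X_{ji},M_j^O\rangle\langle X_{ji},M_j^{O'}\rangle/\sigma^2$. Then
$$\mathbb E_0\ell_O\ell_{O'}=\prod_{j,i}\mathbb Ee^{z_{ji}},\qquad\sum_{j,i}\mathbb Ez_{ji}=\frac mT\sum_j\langle G_j^O,G_j^{O'}\rangle.$$
In Example 2, $z_{ji}$ is a product of two Gaussians of variance $O(m/N)$. Thus $\log\mathbb Ee^{z_{ji}}=\mathbb Ez_{ji}+O(m^2/N^2)$.

In Example 1, a union bound shows that the largest entry of the $M_j^O$ is $O_P(\sigma\sqrt{m/N}\log N)=o_P(\sigma/\log m)$. Let $\Omega$ be the set of rotations satisfying Assumption 1. On this set $e^{z_{ji}}\le1+z_{ji}+|z_{ji}|/\log^2m$, and $\sum\mathbb E|z_{ji}|=O(m)$.

In both cases (8) holds with $H=G$. $\square$

**Proof of Theorem 2(ii).** Take $\sigma=1$ and the kernels orthonormal. The law of the responses does not depend on $O$, so we condition on them. Then $X_{ji}$ is Gaussian with mean $Y_{ji}M_j^O/(1+\|M_j\|_2^2)$. Its covariance is the identity minus a positive rank-one matrix of trace $O(m/N)$.

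Thus $(B_{w_l})_{l\le p}$ is Gaussian with means $H_l^O$ and covariance $m^{-1}(V\otimes I-\Delta)$, where

$$H_l=\frac1N\sum_{j,i}\frac{w_l(j/T)Y_{ji}^2\,G_j}{1+\|M_j\|_2^2},\qquad V_{ll'}=\frac1N\sum_{j,i}Y_{ji}^2\,w_l(j/T)w_{l'}(j/T).$$

In probability, $H_l\to F_{w_l}$, $V\to I$ and $\|\Delta\|_1\to0$. Deleting $\Delta$ therefore changes the law by $o_P(1)$ in total variation. After multiplication by $V^{-1/2}$, the resulting Gaussian shift model satisfies (8) with $F'=\sum_lw_lF_{w_l}$. Since $\kappa(F')\le\kappa_p(F)<1$, Lemma 4 applies. $\square$

**Proof of Theorem 2(i).** Apply Lemma 2 with $k=1$, and put $\tau=\sqrt{\gamma_1}+\sqrt{\gamma_2}$. Let $H$ be deterministic, with bounded nuclear norm, $\limsup\|H\|_\infty<1$ and dilation $\mathbb H$. Set
$$Z_0=[(\gamma_1^{-1/2},\gamma_2^{-1/2})],\qquad Z=(Z_0^{-1}-\mathbb H)^{-1}.$$
Since $Z_0^{1/2}\mathbb HZ_0^{1/2}=\mathbb H$, the matrix $Z$ is positive definite and bounded. Also, $Z-Z_0=Z\mathbb HZ_0$ has bounded nuclear norm. By (6) and Lemma 2, $\mathbb H+Z^{-1}+\Sigma(Z)=\tau I+o_P(1)$. So (5) gives

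$$\|H+W\|_\infty\le\tau+o_P(1).\tag{10}$$

Conditionally, $W$ has independent Gaussian entries with variances at most $\varsigma^2$. The row and column sums of these variances tend uniformly to $\gamma_2$ and $\gamma_1$. In the expansion of $m^{-1}\mathbb E\operatorname{Tr}\mathbb W^{2q}$, walks other than double trees contribute $O(\varsigma^2)$, and double trees are evaluated by summing over leaves. The mean singular value distribution therefore has the Marchenko–Pastur limit, with upper edge $\tau$.

Each singular value $s_l(W)$ has conditional variance at most $\varsigma^2$. It follows that $s_l(W)\ge\tau-o_P(1)$ for every fixed $l$. Since $\|\mathbb EB_w\|_1$ is bounded, Weyl's inequality gives the same bound for $s_l(B_w)$.

By Cauchy–Schwarz, $\limsup\|\mathbb EB_w\|_\infty^2\le\kappa_1<1$. Thus (10) applies to $H=\mathbb EB_w\pm\delta G(t)$ for a small fixed $\delta>0$, and

$$s_l(B_w)\pm\delta\,\hat u_l^\top G(t)\hat v_l\le\|B_w\pm\delta G(t)\|_\infty\le\tau+o_P(1).$$

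Hence $\hat u_l^\top G(t)\hat v_l=o_P(1)$ for every fixed $l$. In (2) we have $\eta_l\le\|\widehat M(t)\|_2/\sqrt l$. So, for any $K$,

$$|\langle\widehat M(t),G(t)\rangle|\le\|\widehat M(t)\|_2\Big\{\sum_{l\le K}|\hat u_l^\top G(t)\hat v_l|+\frac{\|G(t)\|_1}{\sqrt K}\Big\}.$$

Let $m\to\infty$ and then $K\to\infty$. $\square$

## 6 Proof of Theorem 3

We have $\|\int fuu^\top dt\|_2^2=\langle f,c_1^2*f\rangle\le\|c_1\|_{L^2}^2\|f\|_{L^2}^2$. By duality, $\|u^\top Ru\|_{L^2}\le\|c_1\|_{L^2}\|R\|_2$, and likewise for $v$. The integrand in (3) is $(u^\top R_1u)(v^\top R_2v)$, so $\kappa\le\|c_1\|_{L^2}\|c_2\|_{L^2}$.

For the converse, let $d_1(t)=\int_0^L\langle u(t),u(s)\rangle^2ds$, and define $d_2$ from $v$ in the same way. Taking $R_1\propto\int_0^Luu^\top$ and $R_2\propto\int_0^Lvv^\top$ gives

$$\kappa\ge\frac{\int_0^Ld_1d_2}{\big(\int_0^Ld_1\int_0^Ld_2\big)^{1/2}}.\tag{11}$$

This inequality does not use steadiness. For a steady motion, $d_a(Lt)\to\|c_a\|_{L^2}^2$ boundedly on $0<t<1$. The formula for $\kappa$ follows.

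Next, $\int\langle x,u\rangle^2\langle y,v\rangle^2\le\|\langle x,u\rangle\|_{L^4}^2\|\langle y,v\rangle\|_{L^4}^2$. By duality,

$$\sup_{\|x\|=1}\|\langle x,u\rangle\|_{L^4}^2=\sup_{\|g\|_{L^{4/3}}=1}\Big\|\int gu\,dt\Big\|^2=\nu(c_1).$$

Thus $\kappa_1\le\nu(c_1)\nu(c_2)$. If $c_1=c_2$, we may identify $v$ with $u$ by an isometry and take $y=x$, which gives equality.

The sharp Young inequality (Beckner 1975; Brascamp and Lieb 1976), with exponents $4/3$, $2$ and $4/3$, states that

$$|\langle g,c*g\rangle|\le2\cdot3^{-3/4}\,\|c\|_{L^2}\|g\|_{L^{4/3}}^2.$$

Applying it to $c_1$ and $c_2$ proves (4). The Gaussian and long-memory examples of Section 4 give the remaining claims. $\square$

## 7 Proof of Theorem 4

**Lower bound in (i).** The argument uses the connectedness of time, in the spirit of Fournier's (1977) strict form of Young's inequality. Scale so that $\kappa=1$. On pairs of symmetric matrices, define

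$$2\mathcal E(R,R')=\langle R_1,R_1'\rangle+\langle R_2,R_2'\rangle-\langle R_1,\mathcal T(R_2')\rangle-\langle R_1',\mathcal T(R_2)\rangle,$$

and write $\mathcal E(R)=\mathcal E(R,R)$. This form is positive semidefinite by Lemma 1(a). Splitting each matrix into positive and negative parts shows that $\mathcal E(|R|)\le\mathcal E(R)$.

Let $x,y$ be unit vectors. Put $w(t)=x^\top F(t)y$, and suppose that $\|w\|_{L^2}^2=1-\varepsilon$ with $\varepsilon\le1/3$. Define
$$x_s=U_sx,\qquad y_s=V_sy,\qquad w_s=w(\cdot-s),\qquad R^s=(x_sx_s^\top,y_sy_s^\top).$$
Then $x_s^\top Fy_s=w_s$ and $\mathcal E(R^s)=\varepsilon$.

Write $x_s=\alpha x+az$ and $y_s=\beta y+bz'$, with unit vectors $z\perp x$, $z'\perp y$ and $a,b\in[0,1]$. The pair

$$R'=|R^0-R^s|=\big(a(xx^\top+zz^\top),\ b(yy^\top+z'z'^\top)\big)$$

has $\mathcal E(R')\le4\varepsilon$. Cauchy–Schwarz for $\mathcal E$ therefore gives

$$-4\varepsilon\le2\mathcal E(R^0,R')=(a+b)\varepsilon-a\|z^\top Fy\|_{L^2}^2-b\|x^\top Fz'\|_{L^2}^2.$$

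So each subtracted term is at most $6\varepsilon$. In particular, $\|x_s^\top Fy-\alpha w\|_{L^2}^2\le6\varepsilon$. Exchanging the roles of $0$ and $s$ gives $\|x_s^\top Fy-\beta w_s\|_{L^2}^2\le6\varepsilon$. Hence $\|\alpha w-\beta w_s\|_{L^2}^2\le24\varepsilon$, and

$$|\langle x,x_s\rangle\langle y,y_s\rangle|\le\max(\alpha^2,\beta^2)\le\frac{36\varepsilon}{\sin^2\angle(w,w_s)}.\tag{12}$$

The angle $\angle(w,w_s)$ is continuous in $s$, vanishes at $0$, and tends to $\pi/2$. Let $q=6r$, and choose $s_1,\dots,s_q$ with $\angle(w,w_{s_i})=i\pi/(4q)$. The angle between $w_{s_i}$ and $w_{s_j}$ then lies in $[|i-j|\pi/(4q),\pi/2]$. Its sine is at least $|i-j|/(2q)$.

Put $B=\sum_ix_{s_i}y_{s_i}^\top$. By (12) and steadiness,
$$\|B\|_2^2\le q(1+48\pi^2\varepsilon q^2).$$
Projecting onto $w$ gives
$$\int\langle B,F\rangle^2dt=\Big\|\sum_iw_{s_i}\Big\|_{L^2}^2\ge\frac{(1-\varepsilon)q^2}2\ge\frac{q^2}3.$$
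Lemma 1(b) now yields $2\le1+48\pi^2\varepsilon q^2$. Thus $\varepsilon\ge C_1r^{-2}$. $\square$

For (ii) we show that a nearly optimal $R$ in (3) must be spread over many directions.

**Lemma 5.** *Let $u$ have correlation function $c\in L^2$, and let $\varepsilon>0$. If $R\succeq0$, $\|R\|_2=1$ and $\|u^\top Ru\|_{L^2}^2\ge(1-\varepsilon)\|c\|_{L^2}^2$, then $\|R\|_\infty^2\le32\pi\sqrt\varepsilon$.*

*Proof.* Write $c(t)=\int e^{i\omega t}S(\omega)d\omega$ with $S\ge0$, so that $\|c\|_{L^2}^2=2\pi\|S\|_{L^2}^2$. Put $f=S/\|S\|_{L^2}$. The map $\mathsf Ug=\|c\|_{L^2}^{-1}\int guu^\top dt$ is a contraction. The operator $I-\mathsf U^*\mathsf U$ is the Fourier multiplier $\frac12\|f-f(\cdot+\zeta)\|_{L^2}^2$ in the frequency $\zeta$.

Let $\mathsf D=I-\mathsf U\mathsf U^*$, so that $\langle R,\mathsf DR\rangle\le\varepsilon$. For a unit vector $x$, let $\pi_x$ be the spectral measure of $\mathsf D$ at $xx^\top$. We claim that

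$$\pi_x[0,\lambda]\le32\sqrt\lambda.\tag{13}$$

It suffices to treat $0<\lambda\le1/2$. We have $\langle x,u(t)\rangle=\int e^{i\omega t}\chi\sqrt S\,d\omega$ for some $\chi$ with $\|\chi\|_{L^2}\le1$. Therefore $\langle x,u(t)\rangle^2=\int e^{i\zeta t}a(\zeta)d\zeta$, where $a$ is the autocorrelation of $\chi\sqrt S$. Two applications of Cauchy–Schwarz give

$$|a(\zeta)|^2\le\|\chi(\cdot+\zeta)S\|_{L^2}\|\chi S(\cdot+\zeta)\|_{L^2}\le\frac12\int|\chi(\omega)|^2\{S(\omega-\zeta)^2+S(\omega+\zeta)^2\}d\omega.$$

The set $E=\{\zeta:\|f-f(\cdot+\zeta)\|_{L^2}^2\le2\lambda\}$ is symmetric and has finite positive measure, say $2b$. Let $f_*$ be the symmetric decreasing rearrangement of $f$. Then

$$\pi_x[0,\lambda]\le2\int_{[0,\lambda]}(1-z)\,d\pi_x(z)=\frac2{\|S\|_{L^2}^2}\int_E|a|^2\le2\sup_\omega\int_{\omega+E}f^2\le2\int_{-b}^bf_*^2.$$

By the Riesz rearrangement inequality, the mean of $\|f_*-f_*(\cdot+\zeta)\|_{L^2}^2$ over $\zeta\in[0,b]$ is at most $2\lambda$. So this quantity is at most $4\lambda$ for some $\zeta\in[b/2,b]$. For that $\zeta$ and every $\omega$,
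$$\int_\omega^{\omega+\zeta}f_*^2=\int_\omega^\infty\{f_*^2-f_*^2(\cdot+\zeta)\}\le4\sqrt\lambda.$$
Four such intervals cover $[-b,b]$, which proves (13).

Finally,

$$(x^\top Rx)^2\le\langle R,(\mathsf D+\varepsilon)R\rangle\int\frac{d\pi_x(\lambda)}{\lambda+\varepsilon}\le2\varepsilon\int_0^\infty\frac{32\sqrt\lambda\,d\lambda}{(\lambda+\varepsilon)^2}=32\pi\sqrt\varepsilon.\qquad\square$$

**Lower bound in (ii).** Suppose that the sum in (3) is at least $(1-\varepsilon)\kappa$, where $0<\varepsilon<1$. By Bessel's inequality, so is $\int(u^\top R_1u)(v^\top R_2v)$. By the bounds at the start of Section 6, Lemma 5 then applies to both $R_1$ and $R_2$, with $2\varepsilon$ in place of $\varepsilon$. Together with Lemma 1(b), this gives

$$(1-\varepsilon)\kappa\le\|R_1\|_\infty\|R_2\|_\infty\sum_{l=1}^p\|F_{w_l}\|_2^2\le32\pi\sqrt{2\varepsilon}\,p\kappa.$$

Hence $\varepsilon\ge C_1p^{-2}$. $\square$

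**Upper bounds.** Let $\theta\in\ell^2(\mathbb Z)$ be the unit vector proportional to $\sin\{\pi l/(q+1)\}$ on $1\le l\le q$ and zero elsewhere. Then $\sum_l(\theta_{l+k}-\theta_l)^2\le\pi^2k^2/q^2$. So every nonnegative, rapidly decreasing sequence $g$ satisfies

$$\sum_{l,l'}\theta_l\theta_{l'}g(l-l')\ge\sum_kg(k)-\frac{\pi^2}{2q^2}\sum_kk^2g(k).\tag{14}$$

Let $\mathcal P$ be the space of real $L^2$ functions with spectrum in $[-\pi,\pi]$. Put $\phi_t(s)=\sin\{\pi(s-t)\}/\{\pi(s-t)\}$. For each $t$, the functions $\phi_{t+l}$, $l\in\mathbb Z$, form an orthonormal basis of $\mathcal P$. Moreover, $\langle x,\phi_t\rangle=x(t)$ for $x\in\mathcal P$.

For (i), take $q=r$ and the steady motion $F(t)=\sum_l\theta_l\phi_{t+l}\phi_{t+l}^\top$ on $\mathcal P$. Since $\int F^2dt=I$, Cauchy–Schwarz gives $\kappa\le1$. Fix a Schwartz function $x\in\mathcal P$ of unit norm, and put $g(k)=\int x(t)^2x(t+k)^2dt$. Then $\sum_kg(k)=1$, and $\int(x^\top Fx)^2dt$ is the left side of (14). Hence $\kappa_1\ge1-C_2r^{-2}$.

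For (ii), take $q=p$ and $F=uu^\top$, with a Schwartz correlation function $c$ whose spectrum lies in $[-\pi/2,\pi/2]$. Every function $x^\top F(\cdot)y$ belongs to $\mathcal P$, so the kernels $w_l=\phi_l$ give $F_{w_l}=F(l)$. Let $K=\{c(l-l')^2\}_{l,l'\le p}$. Taking $R_1=R_2\propto\sum_l\theta_lF(l)$ in (3) gives
$$\kappa_p\ge\frac{\|K\theta\|^2}{\theta^\top K\theta}\ge\theta^\top K\theta.$$
Since $\sum_kc(k)^2=\int c^2=\kappa$, inequality (14) gives $e_p\ge1-C_2p^{-2}$. $\square$

## 8 Proof of Theorem 5

For a shape in $\mathcal F(\rho,L)$, the values of $\kappa$ and $\kappa_1$ are $\rho$ times those of $uv^\top$ on $[0,L]$. We work with the latter. Put

$$S_*(\omega)=\frac3{4\sqrt5}\Big(1-\frac{\omega^2}5\Big)_+,\qquad\kappa_*=2\pi\int S_*^2=\frac{6\pi}{5\sqrt5}.$$

The density $S_*$ has second moment one and compact support. So the steady motion with this spectral density in both factors is infinitely differentiable and has unit speed. By Theorem 3, its restriction to $[0,L]$ satisfies
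$$\kappa\le\kappa_*<\frac1{0.593},\qquad\kappa_1\le\frac{4\kappa_*}{3\sqrt3}<\frac1{0.770}.$$
Theorems 1(ii) and 2(i) give parts (ii) and (iii).

For (i), let $u,v$ be any curves in the class, with $d_1,d_2$ as in (11). All $o(1)$ terms below are uniform as $L\to\infty$.

We first bound the average of $d_a$. Let $\varphi(t)=\min(1,t,L-t)_+$. The correlation function
$$\bar c(s)=\frac{\int\langle\varphi(t)u(t),\varphi(t+s)u(t+s)\rangle dt}{\int\varphi^2}$$
has a spectral density $S$ with second moment at most $1+2/(L-2)$. As in Hodges and Lehmann (1956),

$$\int S^2\ge2\int SS_*-\int S_*^2\ge\frac3{2\sqrt5}\int S(\omega)\Big(1-\frac{\omega^2}5\Big)d\omega-\frac3{5\sqrt5}\ge\frac3{5\sqrt5}-o(1).$$

Cauchy–Schwarz gives $2\pi\int S^2=\int\bar c^2\le L(L-2)^{-2}\int_0^Ld_1$. The same argument applies to $v$, so

$$D:=\int_0^L(d_1+d_2)\ge2L\{\kappa_*-o(1)\}.$$

There is also a pointwise bound. The speed limit gives $\langle u(t),u(s)\rangle\ge\cos(t-s)$ for $|t-s|\le\pi/2$, and likewise for $v$. Hence $d_1,d_2\ge\pi/2$ on $[\pi/2,L-\pi/2]$. On that interval,
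$$d_1d_2\ge\frac\pi2(d_1+d_2)-\frac{\pi^2}4.$$
The two end intervals contribute $O(\sqrt D)$ to $D$, because $d_1(t)\le\|\int_0^Luu^\top\|_2\le\sqrt D$, and similarly for $d_2$. Now (11) yields

$$\kappa\ge\frac2D\int_0^Ld_1d_2\ge\pi-\frac{\pi^2L}{2D}-o(1)\ge\pi\Big(1-\frac{5\sqrt5}{24}\Big)-o(1).$$

The last constant is $1.67808\ldots$, which exceeds $1/0.596$ and is within 0.5% of $\kappa_*=1.68595\ldots$. The class is bounded and equicontinuous, so Theorem 1(i) completes the proof. $\square$
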